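# When Joint Training Is Necessary: A Communication Barrier for Orthogonal Treatment-Effect Estimation from Pretrained Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Double machine learning usually fits each nuisance function with its own learner. Architectures such as Dragonnet, RieszNet and SIRNET instead train the nuisances together, in the hope of obtaining a better causal estimator. We prove that joint training can be indispensable. We consider a randomized trial with partially observed outcomes, in which the nuisances are smooth functions of a common low-dimensional linear adapter of a $D$-dimensional embedding. Suppose $\sqrt{n\log n}\ll D\le n^\kappa$ with $\kappa<1$. If the labeling and outcome models are trained separately, by any algorithms, the cross-fitted orthogonal estimator has worst-case error at least of order $D/n$. The worst-case coverage of its confidence interval tends to zero. This remains true if the learners exchange a small constant times $D$ bits, in any number of rounds. With $O(D\log n)$ bits, the same estimator attains the nonparametric efficiency bound, even when the embedding distribution is unknown. A single common adapter does not achieve this. Our procedure takes the two nuisances from independently refined copies of a shared model.

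## 1 Introduction

**Background.** In many experiments a post-treatment scan or text is recorded for every participant, while the primary outcome is recorded only for some. Kallus and Mao (2025) derived the efficient score for the average treatment effect in this setting. It requires an outcome regression and a model for the probability that the outcome is observed. Shi and Lyu (2026) proposed SIRNET, which learns these nuisances through one adapter of a pretrained embedding. Their thesis is that training the nuisance tasks together benefits the resulting estimator.

Their evidence for this is an ablation against separately trained networks. Their theory gives conditions under which every nuisance error is $o_P(n^{-1/4})$, and separate learners with such errors would do equally well. The basic question therefore remains: **can joint training deliver inference that no separately trained learners can?** An answer must account for all separate learners, including ones that are undersmoothed, debiased, or designed to make their errors cancel.

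**Contributions.** We answer this question for linear adapters with nonparametric heads. Table 1 summarizes the results. Every row uses the same model and the same first-order score.

*Table 1. Worst-case error of the cross-fitted estimator when $\sqrt{n\log n}\ll D\le n^\kappa$.*

| Nuisance training | Error | Result |
|---|---|---|
| Any learners exchanging at most $D/5000$ bits | at least order $D/n$ | Theorem 1 |
| Separate least squares | at most order $D\log n/n$ | Theorem 1 |
| One common adapter with accurate heads | at least order $D/n$ | Proposition 2 |
| Twin shared models, $O(D\log n)$ bits | order $n^{-1/2}$, with valid Wald intervals | Theorem 3 |

The first row is the main result. At $D=n^{0.9}$, for instance, separate training cannot beat $n^{-0.1}$, while joint training achieves $n^{-1/2}$. Up to a logarithm, the communication needed is the number of parameters in the adapter. The gain is invisible in prediction error, since separate least squares already estimates the nuisances at the optimal $L^2$ rate up to a logarithm.

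## 2 Related Work

**Joint nuisance learning.** Collaborative targeted learning (van der Laan and Gruber, 2010), Dragonnet (Shi et al., 2019) and RieszNet (Chernozhukov et al., 2022) all let one nuisance task inform another. De Aguas (2026) develops collaborative representations under outcome selection. Aradillas Fernandez et al. (2026) analyze inference with a common learned representation, whose bias is a product of representation errors. Our identifiability condition is a form of task diversity (Tripuraneni et al., 2020). To our knowledge, no earlier result shows that all separate learners fail in a model where joint training succeeds.

**Limits of double machine learning.** The usual guarantee is the product-rate condition of Chernozhukov et al. (2018). Structure-agnostic lower bounds (Balakrishnan et al., 2023; Hu and Simchi-Levi, 2026) apply to every estimator, so they do not distinguish modes of training. In Hölder models, suitably tuned and split separate learners are minimax optimal for the expected conditional covariance (Newey and Robins, 2018; McGrath and Mukherjee, 2022). The latter paper also proves lower bounds for particular wavelet learners. Theorem 1 shows that no tuning or splitting suffices in the adapter model.

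**High-dimensional bias correction.** Lin et al. (2024) show that the jackknife extends root-$n$ inference for parametric $Z$-estimators from $D\ll n^{1/2}$ to $D\ll n^{2/3}$. Theorem 3 reaches every exponent below one, with nonparametric heads. It draws on three existing ideas:

- Independent copies give unbiased polynomial expansions (Koltchinskii and Li, 2023; Bonhomme et al., 2026).
- The error of an empirical Gram matrix can be removed order by order (Liu et al., 2017, building on Robins et al., 2008).
- The two nuisances should use different samples (Newey and Robins, 2018).

**Communication lower bounds.** Estimation under communication limits is studied by Braverman et al. (2016) and Hadar et al. (2019), among others. Our learners output entire functions, so their outputs have no bit limit. We compress the outputs by random-hyperplane sketching (Charikar, 2002) and then prove an asymmetric communication bound. The oscillating perturbations resemble those of Bruna et al. (2021), but our bound is information-theoretic.

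## 3 Setup and Methodology Foundation

### 3.1 Setup

We observe $n$ independent copies of $O=(X,W,S,R,RY)$. Here $X$ is a baseline covariate, $W$ a binary treatment, $S$ a post-treatment embedding, and $R$ indicates that the outcome $Y$ is observed. Put $Z=(X,S)\in\mathbb R^D$, with at least half of the coordinates in $S$. The target is $\tau=\mathbb E[Y(1)-Y(0)]$. Define

$$a_w(z)=1/\Pr(R=1\mid W=w,Z=z),\qquad q_w(z)=\mathbb E[Y\mid W=w,Z=z,R=1],$$

and $\mu_w(x)=\mathbb E[q_w(Z)\mid W=w,X=x]$. Let $Q_w$ be the law of $Z$ given $W=w,R=1$. List $a_0,a_1,q_0,q_1$ as $f=(f_t)_{t\le4}$, and let $w(t)$ be the arm of task $t$.

Fix $\kappa\in[2/3,1)$ and integers $k\ge2$ and $s\ge4k/(1-\kappa)$. Throughout, $\sqrt n\le D\le n^\kappa$.

**Assumption 1 (Randomization and missingness at random).** $W$ is a fair coin, independent of $X$ and of the potential surrogates and outcomes. Also $R\perp Y\mid W,Z$ and $|Y|\le1$.

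**Assumption 2 (Shared adapter).** There is $U\in\mathbb R^{D\times k}$ with orthonormal columns such that $f_t(z)=h_t(U^\top z)$ for every $t$. All partial derivatives of $h_t$ of orders $0,\dots,s$ are bounded by $C_0$.

This is representation sufficiency with a linear encoder. The bound on $a_w$ gives overlap.

**Assumption 3 (Task diversity).** $\sum_t\int\nabla h_t(U^\top z)\nabla h_t(U^\top z)^\top\,dQ_{w(t)}(z)\succeq c_0I_k$.

Thus every direction of the representation matters for some task. No single task has to reveal all directions.

**Assumption 4 (Embedding distribution).** Under each $Q_w$, $\mathbb E\exp\{(v\cdot Z)^2/C_0^2\}\le2$ for all unit $v$. For every $\Gamma$ with at most $2k$ orthonormal columns, $\Gamma^\top Z$ has a positive density $g$ satisfying $C_0^{-1}\le g(y')/g(y)\le C_0$ whenever $|y-y'|\le1/(1+|y|)$.

Examples include Gaussian laws with bounded means and covariance eigenvalues in a fixed compact subset of $(0,\infty)$. Mixtures of these also qualify, as do reweightings by factors bounded above and below.

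Let $\mathcal P_n$ be the set of laws satisfying Assumptions 1–4, with $C_0$ sufficiently large and $c_0$ sufficiently small in terms of $k$. All $O_P$ and $o_P$ statements are uniform over $\mathcal P_n$.

### 3.2 Methodological Foundation: Orthogonal Score and Training Procedures

The efficient influence function of Kallus and Mao (2025) is $\psi=\chi_1-\chi_0-\tau$, where

$$\chi_w=\mu_w(X)+2\cdot\mathbf 1\{W=w\}\big[Ra_w(Z)\{Y-q_w(Z)\}+q_w(Z)-\mu_w(X)\big].$$

Its variance $V^*$ is the nonparametric efficiency bound. Split the data into a fixed number of folds of nearly equal size. The estimator $\hat\tau$ is the sample mean of $\hat\chi_1-\hat\chi_0$, with each fold scored by fits from the other folds. Its standard error $\widehat{\mathrm{se}}$ is the usual one for a sample mean.

The marginal fits $\hat\mu_w$ may be arbitrary functions into $[-1,1]$ computed from the training folds. We call a procedure *stable* if, for some constant $C_1$, in every fold and arm

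$$\int(1+\hat a_w^2)(1+\hat q_w^2)\,dQ_w\le C_1$$

with probability tending to one uniformly. Clipped fits are always stable.

Put $\bar r_w=\Pr(R=1\mid W=w)$. Since $\mathbb E[Ra_w(Z)\mid W=w,Z]=1$, the conditional bias of $\hat\chi_w$ is $-\bar r_w\langle\hat a_w-a_w,\hat q_w-q_w\rangle_{Q_w}$. For a stable procedure, Chebyshev's inequality gives $\widehat{\mathrm{se}}=O_P(n^{-1/2})$ and

$$\hat\tau-\tau=-\operatorname*{Ave}_{\rm folds}\sum_w(2w-1)\,\bar r_w\langle\hat a_w-a_w,\hat q_w-q_w\rangle_{Q_w}+O_P(n^{-1/2}).\tag{1}$$

**Definition ($b$-bit training).** The *weight learner* sees $(Z_i,W_i,R_i)$ for all training units. The *outcome learner* sees $(W_i,R_i,R_iZ_i,R_iY_i)$. They may use common randomness and exchange at most $b$ bits in total, in any number of rounds. The first then outputs $\hat a_0,\hat a_1$, and the second outputs $\hat q_0,\hat q_1$.

Separate training is the case $b=0$. Nothing restricts either learner's architecture, tuning, internal sample splitting or computation.

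## 4 Twin Training Details

### 4.1 Architecture

Cut the training sample into a bounded number of equal blocks. Each empirical mean $\mathbb P$ below uses a new block. Set

$$\eta=n^{-(1-\kappa)/4},\qquad \ell=n^{-(1-\kappa)/(10k)},\qquad\lambda=n^{-2/3}.$$

Let $A_t=R\,\mathbf 1\{W=w(t)\}$. Let $Y_t=\mathbf 1\{W=w(t)\}$ for a weight task and $Y_t=A_tY$ for an outcome task. Then $\mathbb E[Y_t-A_tf_t(Z)\mid Z]=0$.

**(i) Separate pilots.** Take a $1/n$-net of the $D\times k$ matrices $\Gamma$ with orthonormal columns. Take an $n^{-1/4}$-net of the heads $h$ allowed by Assumption 2, in the supremum norm on $[-\log n,\log n]^k$. Each task minimizes $\mathbb P[A_tg^2-2Y_tg]$ over the resulting functions $g=h(\Gamma^\top\cdot)$. Call the minimizer $\check f_t$.

**(ii) Shared pilot.** The learners exchange their pilots. From the same nets they choose $\tilde f_t=\tilde h_t(\tilde U^\top\cdot)$, with one common $\tilde U$, to minimize $\mathbb P\sum_tA_t(\tilde f_t-\check f_t)^2$. Write $B=\tilde U^\top z$.

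**(iii) Local heads.** Cover $[-\log n,\log n]^k$ by disjoint cubes $c$ of side $\ell$. Task $t$ keeps the cubes with $\mathbb P[A_t\mathbf 1\{B\in c\}]\ge2\lambda$. A parameter $\theta=(\Delta,p)$ consists of an adapter correction $\Delta\in\mathbb R^{D\times k}$ with $\tilde U^\top\Delta=0$, and a polynomial $p_{t,c}$ of degree less than $s$ for each task and kept cube. Define

$$F(\theta)_t(z)=p_{t,c}(B+\Delta^\top z)\quad\text{if }B\in c\text{ and }c\text{ is kept},$$

and $F(\theta)_t(z)=0$ otherwise. Then $F(\theta)=\sum_{i<s}T_i(p;\Delta,\dots,\Delta)$, where on kept cubes

$$T_i(p;\Delta_1,\dots,\Delta_i)_t=\tfrac1{i!}\nabla^ip_{t,c}(B)[\Delta_1^\top z,\dots,\Delta_i^\top z].$$

### 4.2 Training Updates

Let $p^0$ consist of the Taylor polynomials of $\tilde h_t$ at the cube centers. Put $\theta^0=(0,p^0)$ and $J=F'(\theta^0)$. On kept cubes, $J(\Delta,p)=p(B)+\nabla p^0(B)\cdot\Delta^\top z$. Reserve one block for a Gram matrix, with empirical mean $\mathbb P^G$.

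Start from $\hat\theta_0=\theta^0$. To construct $\hat\theta_{j+1}$, first construct $s$ copies $(\Delta^{(i)},p^{(i)})_{0\le i<s}$ of $\hat\theta_j$ from disjoint blocks. Set

$$\hat F_j=\sum_{i<s}T_i(p^{(0)};\Delta^{(1)},\dots,\Delta^{(i)}),\qquad \hat\theta_{j+1}=(\Delta^{(1)},p^{(0)})+x,\tag{2}$$

where $x$ solves

$$\mathbb P^G\sum_tA_t(Jx)_t(J\theta)_t=\mathbb P\sum_t(Y_t-A_t\hat F_{j,t})(J\theta)_t\quad\text{for all }\theta.$$

This is a Gauss–Newton step in which each monomial is evaluated on independent copies. Consequently, the mean of the iterates follows the noiseless iteration exactly.

### 4.3 Estimation and Inference

Run (2) for a fixed number $j_*$ of steps, depending only on $\kappa$. Construct two copies of $\hat F_{j_*}$ from disjoint blocks. Take $\hat a_0,\hat a_1$ from the first copy and $\hat q_0,\hat q_1$ from the second. Report $\hat\tau\pm z_{1-\alpha/2}\widehat{\mathrm{se}}$.

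### 4.4 Theoretical Guarantees

**Theorem 1 (Barrier for separate training).** *Suppose $D/\sqrt{n\log n}\to\infty$ and $b\le D/5000$. There is an absolute constant $C$ such that every stable $b$-bit procedure satisfies, for every $\delta>0$,*

$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_n}P\big(|\hat\tau-\tau|\le\delta D/n\big)\le C\delta .$$

*In particular, the worst-case coverage of its Wald interval tends to zero. This holds even if the learners know that $Q_0=Q_1=N(0,I_D)$. Conversely, the separate pilots give $\hat\tau-\tau=O_P(D\log n/n)$ with $b=0$.*

In the hard instances, the labeling task reveals one index of the embedding and the outcome task reveals another. Both nuisances contain a weak interaction of the two indices. It is too weak for either learner to locate alone, yet it contributes an amount of order $D/n$ to $\tau$.

Showing that both learners miss the interaction is not enough. They could encode information in their outputs so that the inner product in (1) computes a correction. Most of the proof rules this out.

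**Proposition 2 (One common adapter is insufficient).** *Suppose $D/\sqrt n\to\infty$, and allow unlimited communication. Consider a stable procedure whose four fits in each fold are functions of $\hat U^\top z$, for one trained $\hat U\in\mathbb R^{D\times k}$. Suppose the heads are accurate for this adapter, meaning*

$$\big\|\hat f_t-\mathbb E_{Q_{w(t)}}[f_t\mid\hat U^\top Z]\big\|_{Q_{w(t)}}^2=o_P(D/n).$$

*Then $\inf_{P\in\mathcal P_n}P(|\hat\tau-\tau|\le cD/n)\to0$ for some $c>0$.*

Here the adapter's estimation error enters both factors in (1). This is why we use two copies of the shared model.

**Theorem 3 (Inference after joint training).** *Twin training is stable, can be implemented with $O(D\log n)$ bits, and satisfies $\hat\tau-\tau=O_P(n^{-1/2})$. If also $\|\hat\mu_w-\mu_w\|_{L^2(P)}=o_P(1)$, then*

$$\hat\tau-\tau=\frac1n\sum_{i=1}^n\psi(O_i)+o_P(n^{-1/2}),\qquad n\,\widehat{\mathrm{se}}^2=V^*+o_P(1).$$

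*The Wald interval then has asymptotic coverage $1-\alpha$, uniformly over laws with $V^*$ bounded away from zero.*

The marginal fits need no convergence rate. For example, if $\mu_w$ has the form in Assumption 2, it suffices to regress the outcome pilot on $X$ within each arm, by clipped least squares over nets as in step (i).

## 5 Discussion

**Summary.** Treating nuisance estimation as two unrelated prediction problems can cost a polynomial factor in the error of the causal estimate. In the adapter model, the learners must exchange about as much information as the encoder contains. This gives a rigorous basis for the multitask principle behind SIRNET. Proposition 2 adds that, in high dimensions, the heads should not inherit the same encoder noise.

**Future directions.** It would be useful to know whether gradient-trained networks can realize the twin construction. The regime $D\asymp n$ and the smallest sufficient head smoothness are also open.

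**Limitations.** Theorem 1 concerns the orthogonal estimator with known randomization probabilities. Further training on both learners' predictions counts as communication, as does giving unlabeled embeddings to the outcome learner. Our encoders are linear, our pilot uses exhaustive search, and the constants are not optimized. The results are asymptotic and do not certify SIRNET's stop-gradient training.

## References

- Aradillas Fernandez, A., et al. (2026). Pragmatic DML with AI-learned representations. arXiv:2610.01935.
- Balakrishnan, S., Kennedy, E., Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Bobkov, S., Chistyakov, G. (2014). Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.*
- Bonhomme, S., Jochmans, K., Newey, W., Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
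- Braverman, M., Garg, A., Ma, T., Nguyen, H., Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Bruna, J., Regev, O., Song, M. J., Tang, Y. (2021). Continuous LWE. *STOC*.
- Charikar, M. (2002). Similarity estimation techniques from rounding algorithms. *STOC*.
- Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics J.*
- Chernozhukov, V., Newey, W., Quintas-Martínez, V., Syrgkanis, V. (2022). RieszNet and ForestRiesz. *ICML*.
- de Aguas, J. (2026). Collaborative representations for targeted causal inference under outcome selection. arXiv:2610.08073.
- Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.
- Hu, H., Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
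- Kallus, N., Mao, X. (2025). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *JRSS B*.
- Koltchinskii, V., Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.
- Lin, L., Su, F., Mou, W., Ding, P., Wainwright, M. (2024). When is it worthwhile to jackknife? arXiv:2411.02909.
- Liu, L., Mukherjee, R., Newey, W., Robins, J. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
- McGrath, S., Mukherjee, R. (2022). Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.
- Newey, W., Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
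- Robins, J., Li, L., Tchetgen, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
- Shi, C., Blei, D., Veitch, V. (2019). Adapting neural networks for the estimation of treatment effects. *NeurIPS*.
- Shi, L., Lyu, Q. (2026). SIRNET: Causal adaptation of pretrained embeddings for semiparametric treatment-effect estimation under surrogacy. arXiv preprint.
- Tripuraneni, N., Jordan, M., Jin, C. (2020). On the theory of transfer learning: The importance of task diversity. *NeurIPS*.
- van der Laan, M., Gruber, S. (2010). Collaborative double robust targeted maximum likelihood estimation. *Int. J. Biostat.*

## Appendix A: Technical Results and Proofs

Throughout, $n$ is sufficiently large. Besides the scalar and matrix Bernstein inequalities and the Efron–Stein inequality, we use two published results.

**(F1) Bobkov and Chistyakov (2014).** Let $M(\xi)$ be the essential supremum of the density of $\xi$. Independent random vectors $\xi_j\in\mathbb R^d$ satisfy $M(\sum_j\xi_j)^{-2/d}\ge e^{-1}\sum_jM(\xi_j)^{-2/d}$.

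**(F2) Maurey–Pisier inequality (Pisier, 1986).** Let $x,y$ be independent standard Gaussian vectors, $G$ a smooth Lipschitz vector-valued map, and $\Phi$ a convex function. Then $\mathbb E\Phi(G(x)-\mathbb EG)\le\mathbb E\Phi(\frac\pi2\nabla G(x)y)$.

### A.1 Collection of technical lemmas

Set

$$d=\lfloor D/4\rfloor,\qquad\omega^2=5000\log n,\qquad\epsilon^2=d/(4000n).$$

Let $\nu$ be uniform on $\{v\in\mathbb R^d:1/2\le|v|\le1\}$. For every subspace $E$ of dimension at most $d/2$,

$$\nu\{\operatorname{dist}(v,E)<1/8\}\le e^{-d/2}.\tag{3}$$

Indeed, Stirling's formula gives $\nu\le C\sqrt d\,N(0,I_d/d)$. The chi-square Chernoff bound shows that the Gaussian probability is at most $(e/32)^{d/4}$.

Fix $N\le n$ and numbers $|\epsilon_i|\le2\epsilon$. Let $x=(x_1,\dots,x_N)$ have independent $N(0,I_d)$ components. Define

$$\vartheta_v=(\omega v\cdot x_i\bmod 2\pi)_{i\le N},\qquad L(\vartheta)=\prod_i(1+\epsilon_i\sin\vartheta_i),\qquad L_v=L(\vartheta_v).$$

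Write $\mathbb E_*$ for expectation under uniform phases $\vartheta$. Then $\mathbb EL_v=\mathbb E_*L=1$, and both second moments are at most $e^{d/1000}$. We also use the following consequence of the Fourier series of a wrapped Gaussian:

$(\ast)$ If $N\le n$ independent Gaussian variables have standard deviations at least $\omega/8$, their joint density modulo $2\pi$ is at most twice the uniform density.

The first lemma says that averaging over a diffuse law of $v$ makes the phases behave as uniform variables, with exponentially high probability.

**Lemma 4 (Random phases).** *Let $\nu'\le e^{d/100}\nu$ be a probability measure, and let $|\Psi(v,\vartheta)|\le1$. With probability at least $1-e^{-d/30}$ over $x$,*

$$\Big|\int\big\{L_v\Psi(v,\vartheta_v)-\mathbb E_*[L\Psi(v,\cdot)]\big\}\,d\nu'(v)\Big|\le n^{-4}.$$

*Proof.* Replace $L$ by $L\mathbf 1\{L\le e^{d/10}\}$. By the second-moment bound and $(\ast)$, the discarded part has mean at most $2e^{d/1000-d/10}$ under either law. By Markov's inequality, it changes the integral by at most $n^{-4}/2$, except with probability $e^{-d/20}$.

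Let $H_v(\vartheta)$ be the truncated product $L\Psi$, centered under $\mathbb E_*$. Then $|H_v|\le2e^{d/10}$ and $\mathbb E_*|H_v|\le2$. Let $p$ be the largest even integer below $d/(20\log n)$. For independent $v_1,\dots,v_p\sim\nu'$,

$$\mathbb E\Big(\int H_v(\vartheta_v)\,d\nu'\Big)^p=\mathbb E_{v_1,\dots,v_p}\,\mathbb E_x\prod_jH_{v_j}(\vartheta_{v_j}).\tag{4}$$

Call the tuple *regular* if $|\sum_jm_jv_j|\ge|m|/16$ for all $m\in\mathbb R^p$.

*Regular tuples.* Expand the joint density of the phases in its absolutely convergent Fourier series. The inner expectation in (4) becomes

$$\sum_{m_1,\dots,m_p\in\mathbb Z^N}\exp\Big(-\frac{\omega^2}2\sum_i\Big|\sum_jm_{ji}v_j\Big|^2\Big)\prod_j\widehat H_{v_j}(m_j).$$

Since $\widehat H_v(0)=0$ and $|\widehat H_v|\le2$, its absolute value is at most

$$\Big(2\sum_{m\in\mathbb Z^N\setminus\{0\}}e^{-\omega^2|m|^2/512}\Big)^p\le n^{-5p}.$$

*Irregular tuples.* For a fixed unit vector $m$, (F1) gives

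$$\Pr\Big(\Big|\sum_jm_jv_j\Big|\le1/8\Big)\le2e^{d/2+d/100}8^{-d}.$$

The unit sphere has a $1/(16\sqrt p)$-net of size at most $n^p\le e^{d/20}$. The matrix $(v_1,\dots,v_p)$ has norm at most $\sqrt p$. Hence irregular tuples have probability at most $e^{-d}$.

Call an index $j$ *bad* if $v_j$ is within $1/8$ of the span of its predecessors, and let $M$ count the bad indices. By (3), each index is bad with conditional probability at most $e^{-0.49d}$. Therefore $\mathbb Ee^{dM/5}\le2$.

If $j$ is not bad, condition on all $v_{j'}\cdot x_i$ with $j'<j$. By $(\ast)$, the conditional mean of $|H_{v_j}|$ is at most $4$. Thus the inner expectation in (4) is at most $4^pe^{dM/10}$ in absolute value. By Cauchy–Schwarz, irregular tuples contribute at most $4^p\sqrt2e^{-d/2}\le n^{-5p}$.

Markov's inequality now bounds the probability that $|\int H_v\,d\nu'|>n^{-4}/2$ by $2(2/n)^p\le e^{-d/25}$. Adding the truncation event proves the lemma. ∎

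The next lemma allows a short conversation followed by a one-way message much longer than $d$.

**Lemma 5 (Asymmetric communication).** *Alice holds $x$ and Bob holds $v\sim\nu$. Under $P_0$ these are independent, and $dP_1/dP_0=L_v$. They run a deterministic interactive protocol of at most $d/1000$ bits. Alice then sends $m$ further bits, where $1\le m\le n$, and Bob produces an output. The total variation distance between its laws under $P_0$ and $P_1$ is at most $C\sqrt{(m+d)\log n/n}$.*

*Proof.* It suffices to compare the means of a $[0,1]$-valued output. The interactive transcripts partition the inputs into at most $e^{d/1000}$ rectangles $\mathcal A\times\mathcal B$. Those with $\nu(\mathcal B)<e^{-d/100}$ have exponentially small total probability under both laws, since $v\sim\nu$ under both.

Fix any other rectangle and put $\nu'=\nu(\cdot\mid\mathcal B)$. Let $g_j(v)$, $j\le2^m$, be Bob's output on receiving the final message $j$. Define

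$$G_j(x)=\int(L_v-1)g_j(v)\,d\nu'(v),\qquad \delta_n=C\sqrt{(m+d)\log n/n}.$$

We claim that, for large enough $C$,

$$\mathbb E\big(\max_j|G_j|-\delta_n\big)_+\le e^{-d/200}.\tag{5}$$

The rectangle then contributes at most $\nu(\mathcal B)\{\delta_nP_0(\mathcal A)+e^{-d/200}\}$ to the difference of means. Summing over rectangles proves the lemma.

*Freezing the revealed directions.* Let $E$ be spanned by the eigenvectors of $\int vv^\top d\nu'$ with eigenvalue above $2/d$. Then $\dim E\le d/2$. Let $v_\perp$ be the component of $v$ orthogonal to $E$, and let $x^E$ collect the projections of the $x_i$ onto $E$. We have

$$\mathbb E[L_v\mid x^E]=\prod_i\big\{1+\epsilon_ie^{-\omega^2|v_\perp|^2/2}\sin(\omega v\cdot x_i^E)\big\}.$$

This is within $1/n$ of one when $|v_\perp|\ge1/8$. Put $\bar G_j=\mathbb E[G_j\mid x^E]$. By (3),

$$\mathbb E\big(\max_j|\bar G_j|-1/n\big)_+\le2e^{-0.49d}.\tag{6}$$

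*Gradient bound.* The gradient of $G_j$ in the remaining coordinates is $\int L_vg_j(v)\xi_v\,d\nu'$, where

$$\xi_v=\Big(\frac{\omega\epsilon_i\cos\vartheta_{v,i}}{1+\epsilon_i\sin\vartheta_{v,i}}\,v_\perp\Big)_{i\le N}\in\mathbb R^{Nd}.$$

Put $\bar L=\int L_v\,d\nu'$ and $\mathcal I=\int L_v\xi_v\xi_v^\top d\nu'$. By Cauchy–Schwarz, every such gradient has squared norm at most $\bar L\|\mathcal I\|$.

Under uniform phases, the mean of $L\xi_v\xi_v^\top$ is block diagonal, because cosines have mean zero. Its $i$th block is at most $\omega^2\epsilon_i^2v_\perp v_\perp^\top$. Its $\nu'$-average therefore has norm at most $8\omega^2\epsilon^2/d=10\log n/n$.

The entries of $\xi_v\xi_v^\top$ are bounded by one, and $Nd\le n^2$. Apply Lemma 4 to each entry and to $\Psi=1$. Outside an event $\Omega$ of probability at most $2n^4e^{-d/30}$, we obtain

$$\bar L\|\mathcal I\|\le C\log n/n.$$

Everywhere, $\|\mathcal I\|\le n\bar L$. Also $\mathbb E\bar L^2\le e^{d/1000}$.

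*Conclusion.* Apply (F2) conditionally on $x^E$ to $G-\bar G$, with $\Phi(g)=(\|g\|_\infty-\delta_n/2)_+$. Given $x$, the right-hand side involves $2^m$ centered Gaussian variables with variances at most $C\bar L\|\mathcal I\|$. Off $\Omega$, a union bound shows that it is at most $e^{-d}$. The contribution of $\Omega$ is at most

$$C\sqrt{mn}\,\{\mathbb E\bar L^2\cdot\Pr(\Omega)\}^{1/2}\le e^{-d/100}.$$

Together with (6), this proves (5). ∎

### A.2 Proof of Theorem 1

The upper bound is proved in Step 1 of Section A.4. Here we prove the lower bound.

**Step 1: The hard family.** Let $z',z''\in\mathbb R^d$ be disjoint blocks of surrogate coordinates. Let $z_{(2)},\dots,z_{(k)}$ be further coordinates of $z$. Draw $u,v$ independently from $\nu$, and fix $\sigma\in[-1,1]$. Put $\phi_{uv}=\sin(\omega u\cdot z')\sin(\omega v\cdot z'')$ and

$$a_1=2+\tfrac14\sin(u\cdot z')+\sigma\epsilon\phi_{uv},\qquad q_1=\tfrac14\sin(v\cdot z'')+\epsilon\phi_{uv},$$

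$$a_0=2,\qquad q_0=\tfrac1k\sum_{j=3}^k\sin z_{(j)}.$$

Let $W$ and $R$ be independent fair coins. Given them, $Z$ has law $\gamma=N(0,I_D)$, except that its law is $(a_1-1)\gamma$ when $W=1,R=0$. Let $Y\in\{\pm1\}$ have conditional mean $q_W(Z)$.

By oddness, $(a_1-1)\gamma$ is a probability measure. Bayes' rule shows that the inverse labeling probabilities are $a_w$. The law of $X$ is the same in both arms, so the data can arise from a randomized trial.

The nuisances depend on $k$ orthogonal directions, and $\epsilon\omega^s\to0$. Each direction has its own sine term with fixed amplitude, which gives Assumption 3. Finally, $Q_0=Q_1=\gamma$. Hence all these laws lie in $\mathcal P_n$.

**Step 2: Reduction to an inner product.** Give $u$ to the weight learner, Alice, and $v$ to the outcome learner, Bob. Let $a_w^\circ,q_w^\circ$ be the nuisances with $\epsilon$ set to zero. The two learners can then form, respectively,

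$$\alpha=(\hat a_w-a_w^\circ),\qquad\beta=\big((2w-1)(\hat q_w-q_w^\circ)\big).$$

These vectors are indexed by arms and folds. They lie in a direct sum of copies of $L^2(\gamma)$, weighted by fold size. By stability, their norms are at most a constant $C_2$ with probability tending to one. Each learner resets its vector to zero otherwise.

Regard $\phi_{uv}$ as the vector equal to $\phi_{uv}$ in treated components and zero in control components. Then $\|\phi_{uv}\|^2\to1/4$, and (1) reads

$$-2(\hat\tau-\tau)=\langle\alpha-\sigma\epsilon\phi_{uv},\beta-\epsilon\phi_{uv}\rangle+O_P(n^{-1/2}).\tag{7}$$

**Step 3: Neither learner finds the interaction.** Fix $u$ and a vector $\alpha$ of norm at most $C_2$. If $|v\pm v'|\ge1/4$ for both signs, then

$$|\langle\phi_{uv},\phi_{uv'}\rangle|\le e^{-\omega^2/32}\le n^{-4}.$$

Any $n^3$ vectors separated in this way thus give a Gram matrix of norm at most $2$. They cannot all satisfy $|\langle\alpha,\phi_{uv}\rangle|>1/n$. The set of $v$ satisfying this inequality is therefore covered by $2n^3$ balls of radius $1/4$. Its $\nu$-measure is at most $4n^34^{-d}$.

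Given Alice's data, $u$ and the common randomness, there are at most $2^b$ possible values of $\alpha$, one for each transcript. When $\sigma=0$, her data are independent of $v$. So the event that some possible $\alpha$ has $|\langle\alpha,\phi_{uv}\rangle|>1/n$ has probability at most $2^b\cdot4n^34^{-d}$.

For general $\sigma$, the likelihood ratio of her data has second moment at most $(1+4\epsilon^2)^n\le e^{d/1000}$. By Cauchy–Schwarz, the event still has probability $o(1)$.

The same argument applies to $\beta$ with $u$ and $v$ interchanged. The reference law generates Bob's outcomes from $q_w^\circ$, which makes his data independent of $u$. Since $n^{-1/2}=o(\epsilon^2)$, equation (7) becomes

$$-2(\hat\tau-\tau)/\epsilon^2=\langle\alpha,\beta\rangle/\epsilon^2+\sigma/4+o_P(1).\tag{8}$$

This holds under the mixture over $u,v$, uniformly in $\sigma$.

**Step 4: The inner product does not reveal $\sigma$.** Choose $m$ with $\epsilon^{-4}\ll m\ll n/\log n$. This is possible because $D^2\gg n\log n$.

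Divide $\alpha$ and $\beta$ by $C_2$ and pad them to unit length in two new orthogonal directions. Alice sends the signs of $m$ common standard Gaussian linear functionals of her vector. Each sign differs from Bob's with probability equal to the angle between the vectors divided by $\pi$. Bob therefore obtains an estimate $\hat I$ with

$$\mathbb E|\hat I-\langle\alpha,\beta\rangle|\le\pi C_2^2/\sqrt m=o(\epsilon^2).$$

Generate each $Y_i$ from $q_{W_i}(Z_i)$ and an independent uniform variable. Condition on the following quantities:

- $u$, all $(W_i,R_i)$, these uniform variables, and all algorithmic randomness;
- all coordinates of the $Z_i$, except the blocks $x_i=z_i''$ of the treated unlabeled units.

Their joint law depends on neither $v$ nor $\sigma$. Conditionally, Alice's input is a function of $x$ and Bob's is a function of $v$. The density of $x$ given $v$, relative to the standard Gaussian law, is $L_v$ with

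$$\epsilon_i=\frac{\sigma\epsilon\sin(\omega u\cdot z_i')}{1+\frac14\sin(u\cdot z_i')}.$$

Since $b\le d/1000$, Lemma 5 applies. The law of $\hat I$ is within $o(1)$ in total variation of its law at $\sigma=0$, uniformly in $\sigma$.

**Step 5: Conclusion.** Draw $\sigma$ uniformly from $[-1,1]$. Up to $o(1)$ in total variation, it is independent of $\hat I$. Hence, for every $\delta'>0$,

$$\Pr\big(|\hat I/\epsilon^2+\sigma/4|\le\delta'\big)\le4\delta'+o(1).$$

Combine this with (8) and $\epsilon^2\asymp D/n$. The prior average of $P(|\hat\tau-\tau|\le\delta D/n)$ is at most $C\delta+o(1)$, and so is its infimum. The coverage claim follows because $\widehat{\mathrm{se}}=o_P(D/n)$. ∎

### A.3 Proof of Proposition 2

Use the sampling scheme of Section A.2 with

$$a_1-2=q_1=\tfrac14\sin(u\cdot z'),\qquad a_0=2,\qquad q_0=\tfrac1k\sum_{j=2}^k\sin z_{(j)}.$$

Draw $u$ uniformly from the ball of radius $\varrho=\sqrt{d/n}$ about a fixed $u_0$ with $|u_0|=3/4$. By orthogonality of conditional expectations, the signed sum of the two inner products in (1) equals, in each fold,

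$$\|q_1-\mathbb E_\gamma[q_1\mid\hat U^\top Z]\|_\gamma^2+o_P(D/n).$$

We have $\mathbb E_\gamma[Zq_1]=\frac14e^{-|u|^2/2}u$. Testing the residual against linear forms orthogonal to $\hat U$ shows that its norm is at least $c\operatorname{dist}(u,\operatorname{span}\hat U)$.

If the data are generated at $u_0$, then $\hat U$ is independent of $u$. A covering argument shows that this distance is below $c'\varrho$ with probability at most $(C/c')^k(2c')^d$. The likelihood ratio of the data at $u$ against $u_0$ has second moment at most $(1+C\varrho^2)^n\le e^{Cd}$. For small enough $c'$, Cauchy–Schwarz makes the actual probability $o(1)$. The proposition follows from (1). ∎

Applying the last paragraph to the line spanned by $\mathbb E_\gamma[Z\hat q_1]$ also shows that every learner has worst-case $L^2$ error at least of order $\sqrt{D/n}$.

### A.4 Proof of Theorem 3

Write $\lessapprox$ for inequality up to a constant times a power of $\log n$. Let $\|g\|^2=\sum_t\mathbb E[A_tg_t(Z)^2]$, which is equivalent to $\sum_t\|g_t\|^2_{Q_{w(t)}}$. Put $K=\ell^{-k}$, $\rho^2=\lambda K$ and $\varkappa=\eta/\ell^2$. Our parameter choices give

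$$\ell^{2s}\le\lambda,\qquad \rho^2\le n^{-19/30},\qquad (D+\lambda^{-1})/n\le2\eta^4.$$

Moreover, $\varkappa$, $K\eta^2$ and $K/(n\lambda)$ are at most $n^{-c}$, with $c>0$ depending only on $\kappa$.

**Step 1: The pilots.** The net of heads has log cardinality $O(n^{k/(4s)}\log^kn)=O(\sqrt n)$. The full pilot class thus has log cardinality $O(D\log n)$. It approximates each $f_t$ with squared error $O(n^{-1/2})$, which is $O(D/n)$.

The excess risk of $g$ for task $t$ is $\mathbb E[A_t(g-f_t)^2]$. By overlap, this also bounds the variance of the excess loss up to a constant. Bernstein's inequality and a union bound give

$$\|\check f-f\|^2\le CD\log n/n$$

with probability tending to one. With (1), this proves the upper bound in Theorem 1. The same argument on the next block gives $\|\tilde f-f\|\lessapprox\eta^2$.

The difference $g=f_t-\tilde f_t$ depends on at most $2k$ directions and has bounded second derivatives. On a cube $c$ of side $\eta$ in these directions, comparison with an affine function gives

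$$\int_c|\nabla g|^2\le C\eta^{-2}\int_cg^2+C\eta^2\operatorname{vol}(c).$$

By Assumption 4, the density is constant up to a fixed factor on each such cube within distance $\log n$ of the origin. The remaining mass is smaller than every power of $1/n$. Therefore

$$\sum_t\mathbb E\big[A_t|U\nabla h_t-\tilde U\nabla\tilde h_t|^2\big]\lessapprox\eta^2.$$

Assumption 3 now implies

$$\|(I-\tilde U\tilde U^\top)U\|_F\lessapprox\eta,\qquad\sum_t\mathbb E[A_t\nabla\tilde h_t\nabla\tilde h_t^\top]\succeq cI_k.\tag{9}$$

In particular, $f_t=h_t^*(B+\Delta^{*\top}z)$, where $\tilde U^\top\Delta^*=0$, $\|\Delta^*\|_F\lessapprox\eta$, and $h_t^*$ has bounded derivatives through order $s$.

**Step 2: The local model.** There are $\lessapprox K$ cubes. By Chernoff's bound, with probability tending to one every kept cube has mass at least $\lambda$, and the total discarded mass is $\lessapprox\lambda K$.

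Write $|p|=\|F(0,p)\|$, $|\Delta|=\|\Delta\|_F$ and $|\theta|^2=|\Delta|^2+|p|^2$. Let $|p|_\infty$ be the supremum norm of $F(0,p)$. Let $\theta^*=(\Delta^*,p^*)$, where $p^*$ consists of the Taylor polynomials of $h_t^*$ at the cube centers. Taylor's theorem gives

$$\|F(\theta^*)-f\|\lessapprox\rho,\qquad|\theta^*-\theta^0|\lessapprox\eta.$$

Two facts hold on a kept cube. First, the density of $B$ is constant up to a fixed factor. So $\sup_c|\nabla^ip_{t,c}|$ is at most $C\ell^{-i}$ times the conditional root mean square of $p_{t,c}$. Second, a product of boundedly many factors $|v_j\cdot Z|$ has conditional mean $\lessapprox\prod_j|v_j|$. This follows from sub-Gaussianity and Hölder's inequality with exponent $\log n$, since the cube has mass at least $1/n$.

Summing over cubes gives $|p|_\infty\le C\lambda^{-1/2}|p|$. It also gives, for $T=T_i(p;\Delta_1,\dots,\Delta_i)$ and $\Pi=\prod_{j\le i}(|\Delta_j|/\ell)$,

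$$\|T\|\lessapprox|p|\Pi,\qquad\big\||z|\,T\big\|\lessapprox\sqrt D\,|p|\Pi,\qquad\|T\cdot J\theta\|\lessapprox|p|_\infty|\theta|\Pi.\tag{10}$$

The last product is taken task by task.

We next show that

$$|\theta|\lessapprox\|J\theta\|\le C|\theta|.\tag{11}$$

The upper bound holds because $\nabla p^0(B)$ is bounded. For the lower bound, choose $\Gamma$ with $k$ orthonormal columns, orthogonal to $\tilde U$, whose span contains the columns of $\Delta$. Apply Assumption 4 to $(\tilde U,\Gamma)$. For fixed $B$ in a kept cube, the joint density is constant up to a fixed factor on cubes of side $1/(C\log n)$ covering $\{|\Gamma^\top z|\le\log n\}$. On each of these, $J\theta$ is affine in $\Gamma^\top z$. Integrating gives

$$\|J\theta\|^2\gtrapprox\sum_t\mathbb E\big[A_t|\Delta\nabla p_t^0(B)|^2;\ B\text{ in a kept cube},\ |\Gamma^\top Z|\le\log n\big]\ge c|\Delta|^2.$$

The last step uses (9) and the fact that the excluded mass is $o(1)$. Since $|p|\le\|J\theta\|+C|\Delta|$, (11) follows.

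Give the parameter space the inner product $\langle J\theta,J\theta'\rangle$, so that $J^*J=I$. By (11), bounds stated with $\lessapprox$ hold in either norm. Let $\zeta_t(z)$ represent the functional $\theta\mapsto(J\theta)_t(z)$. Then

$$|\zeta_t(z)|^2\lessapprox\lambda^{-1}+|z|^2,\qquad \sum_t\mathbb E[A_t\,\zeta_t\otimes\zeta_t]=I.$$

Sub-Gaussianity gives $|Z|^2\le CD$ except with probability $e^{-D}$. After truncation at this level, matrix Bernstein shows that $\hat\Sigma=\mathbb P^G\sum_tA_t\,\zeta_t\otimes\zeta_t$ satisfies $\|\hat\Sigma-I\|\lessapprox\eta^2$ with probability tending to one.

From now on, condition on the blocks used so far and assume that the above events hold.

**Step 3: Bias of the iterates.** Let $\theta_j=\mathbb E\hat\theta_j$ and $e_j=|\theta_j-\theta^*|$. Independence and multilinearity give $\mathbb E\hat F_j=F(\theta_j)$. Hence

$$\theta_{j+1}=\theta_j+\hat\Sigma^{-1}J^*\{f-F(\theta_j)\}.$$

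By (10), $\|F'(\theta)-J\|\lessapprox\varkappa$ whenever $|\theta-\theta^0|\lessapprox\eta$. Subtract $\theta^*$ and use $J^*J=I$. By induction,

$$e_j\lessapprox\eta,\qquad e_{j+1}\lessapprox\varkappa e_j+\rho.\tag{12}$$

**Step 4: Covariance of the iterates.** Let $\sigma_j$ be the operator norm of $\operatorname{Cov}(\hat\theta_j)$. Assume inductively that $\mathbb E|\hat\theta_j-\theta^0|^2\lessapprox\eta^2$. Write

$$\hat F_j=J(\Delta^{(1)},p^{(0)})+\mathcal R,\qquad \mathcal R=T_1(p^{(0)}-p^0;\Delta^{(1)})+\sum_{2\le i<s}T_i(p^{(0)};\Delta^{(1)},\dots,\Delta^{(i)}).$$

Then $\hat\theta_{j+1}=\Psi+\xi$, where

$$\Psi=(I-\hat\Sigma^{-1})(\Delta^{(1)},p^{(0)})+\hat\Sigma^{-1}J^*(f-\mathcal R)$$

and $\xi$ is the conditionally centered sampling error of the new block.

The map $\Psi$ is affine in each copy. Its derivative in one copy depends only on the others. By (10) and independence, this derivative has mean squared operator norm $\lessapprox\varkappa^2$. The Efron–Stein inequality therefore gives

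$$\operatorname{tr}\operatorname{Cov}(\Psi)\lessapprox\varkappa^2\eta^2,\qquad\|\operatorname{Cov}(\Psi)\|\lessapprox\varkappa^2\sigma_j.$$

Overlap gives $\mathbb E[Y_t^2g(Z)^2]\le C\,\mathbb E[A_tg(Z)^2]$ for every $g$. Together with (10), this yields

$$\mathbb E|\xi|^2\lessapprox\frac{\lambda^{-1}+D}n\le2\eta^4,\qquad\|\operatorname{Cov}(\xi)\|\lessapprox\frac{1+\mathbb E|p^{(0)}|_\infty^2}n.$$

The trace bounds and (12) complete the induction. The polynomial component has dimension $\lessapprox K$, so

$$\mathbb E|p^{(0)}|_\infty^2\lessapprox1+(e_j^2+K\sigma_j)/\lambda.\tag{13}$$

It follows that

$$\sigma_{j+1}\lessapprox\Big(\varkappa^2+\frac K{n\lambda}\Big)\sigma_j+\frac{1+e_j^2/\lambda}n.\tag{14}$$

Both (12) and (14) contract by a fixed power of $n$. After a bounded number $j_*$ of steps, $e_{j_*}\lessapprox\rho$ and $\sigma_{j_*}\lessapprox K/n$. The same derivative bounds and Efron–Stein argument, applied to $\hat F=\hat F_{j_*}$, give

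$$\|\mathbb E\hat F-f\|\lessapprox\rho,\qquad\|\operatorname{Cov}(\hat F)\|\lessapprox K/n,\qquad\mathbb E\|\hat F-f\|^2\lessapprox\eta^2.\tag{15}$$

**Step 5: The score.** The fits $\hat a_w$ and $\hat q_w$ are conditionally independent. Splitting each error into its mean and a centered part, (15) gives

$$\mathbb E\langle\hat a_w-a_w,\hat q_w-q_w\rangle_{Q_w}^2\lessapprox\rho^4+K\eta^2/n.$$

The right-hand side is $O(n^{-1-c})$. So the conditional bias of the score is $o_P(n^{-1/2})$.

It remains to prove that the score converges in $L^2$. By (13), $\mathbb E|p^{(0)}|^2_\infty\lessapprox K$ at step $j_*$. Outside a set of $z$ whose probability is smaller than every power of $1/n$,

$$\mathbb E|\Delta^{(i)\top}z|^2\lessapprox|(\mathbb E\Delta^{(i)})^\top z|^2+\sigma_{j_*}|z|^2\lessapprox\eta^2.$$

Hence $\mathbb E\hat a_w(z)^2\lessapprox K$ outside that set. On the exceptional set, all pointwise second moments are bounded by a polynomial in $n$ and $|z|$, so its contribution is negligible. Independence now gives

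$$\mathbb E\int\hat a_w^2(\hat q_w-q_w)^2\,dQ_w\lessapprox K\eta^2.\tag{16}$$

This tends to zero at a polynomial rate. Equations (15) and (16) prove stability.

With the marginal fit held fixed, replacing $(a_w,q_w)$ by $(\hat a_w,\hat q_w)$ changes $\chi_w$ by

$$2\cdot\mathbf 1\{W=w\}\big[R(\hat a_w-a_w)(Y-q_w)+(1-R\hat a_w)(\hat q_w-q_w)\big].$$

This is $o_P(1)$ in $L^2(P)$, and its mean is $o_P(n^{-1/2})$. Its average over the held-out fold is therefore $o_P(n^{-1/2})$.

Replacing $\mu_w$ by $\hat\mu_w$ adds $(1-2\cdot\mathbf 1\{W=w\})(\hat\mu_w-\mu_w)$, which has conditional mean zero. Its average is $O_P(n^{-1/2})$ in general, and $o_P(n^{-1/2})$ when $\hat\mu_w$ is consistent. This proves the rate and the expansion. Convergence of the score in $L^2$ gives consistency of the variance estimate. The central limit theorem for the bounded variables $\psi(O_i)$ gives coverage.

**Step 6: Communication.** Exchanging the pilots costs $O(D\log n)$ bits. The shared pilot, the kept cubes and the Gram matrix use only these pilots and the labeled embeddings, which both learners see.

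In each of the boundedly many updates, each learner sends its own tasks' contribution to the right-hand side of the normal equations. This is a vector of $O(D)$ numbers. Use the entries of $\Delta$ and rescaled monomials on each cube as coordinates. With probability tending to one, all updates are then polynomial maps of bounded degree, with coefficients and inputs bounded by a power of $n$. Rounding every message to $C\log n$ bits per coordinate, with $C$ large, changes the final fits by less than any prescribed power of $1/n$ in $L^4(Q_w)$. All the preceding conclusions are preserved. ∎
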